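\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\imax}{i_{\max}}
\newcommand{\ipeak}{i_{\mathrm{peak}}}

\title{Threshold testing for epidemic control: short proofs of optimality for constant and non-increasing transmission rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Testing and isolation can keep an epidemic below a prescribed level, but tests are costly. For the SIR model with a constant or non-increasing transmission rate, started at or below that level, Acemoglu et al.\ found the policy that uses the fewest tests: wait until undetected infections reach the threshold, hold them there until herd immunity, and then stop. Here we give short, self-contained proofs that this policy is optimal and that it is the only optimal policy. For a constant transmission rate, the result follows from one balance law, which also gives the optimal cost in closed form. For a non-increasing rate, it follows from comparing policies at equal times by means of Gr\"onwall's inequality. The second proof also shows that no feasible policy has used fewer tests by any given date.
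\end{abstract}

\section{Introduction}

Many works in mathematical epidemiology ask how to respect a cap on infections at the lowest cost. In the SIR (Susceptible, Infected, Recovered) model of \cite{km}, the answer is often to intervene only while the cap is binding. For testing and isolation, this answer is the main theorem of \cite{source}. It is stated there for a constant transmission rate (Theorem~1) and, more generally, for a non-increasing one (Theorem~2).

In this paper, we prove both statements directly. When the transmission rate is constant, we look at the height at which infections would peak if testing stopped now. Testing lowers this height at a speed proportional to the testing rate times the fraction of undetected infected. A test is therefore most effective when infections are at the cap, and writing this down as an inequality proves optimality. When the transmission rate is non-increasing, we compare a feasible policy with the candidate on a fixed time interval, which ends when the \emph{candidate} reaches herd immunity. A linear integral inequality orders the two infection curves on this interval, and the ordering of the costs follows. The two proofs are independent, and the second covers both theorems.

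The closest work is the original proof in \cite{source}, which rests on three lemmas. The first two describe an optimal policy, whose existence is presupposed: it reaches herd immunity in finite time and, by a perturbation argument, it is at the threshold at that moment. The third treats the resulting problem, whose terminal time depends on the policy, as a most rapid approach problem in the sense of \cite{spence}. It relies on the claim that the candidate's infection curve dominates every feasible one. That claim is stated there, but only its consequence for the susceptible curve is verified. Our first proof needs neither the perturbation nor the domination. Our second proof borrows from \cite{source} the idea of domination and the two logarithmic identities \eqref{eq:a} and \eqref{eq:c} below. It dispenses with the first two lemmas and with the variable terminal time, and it proves the domination. The theorem has since been used, by citation, as the benchmark for robust isolation policies in \cite{she}.

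Our paper is also related to work on lockdowns, where the control acts on the transmission rate. The analogous three-phase policy and its cost in closed form were obtained in \cite{miclo}. Related problems have been treated with Pontryagin's principle \cite{avram} and with a Hamilton--Jacobi verification argument \cite{freddi}. The dual problem, of minimizing the peak under a budget, is solved with Green's theorem in \cite{mr1} and, for a class of autonomous planar systems, in \cite{mr2}. Our cost formula is the counterpart for testing of the formulas in \cite{miclo,mr1}.

Finally, the tools we use are classical. The quantity in our balance law is the first integral of the SIR model \cite{km}, and following its change under an intervention is a familiar device for lockdowns (see e.g.\ \cite{feng,britton}). Our argument that a policy of finite cost reaches herd immunity is the one in \cite[Proposition~3]{britton}. Our comparison lemma is close in spirit to \cite{chikina}, which shows that SIR epidemics are in general not monotone in the transmission rate, and recovers monotonicity when one of the compared rates is non-increasing in time.

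\section{Results}

\subsection{Optimal testing strategies}

Let $s(t)$ be the fraction of susceptible individuals and $i(t)$ the fraction of infected individuals who have not been detected (written $i_u$ in \cite{source}). With transmission rate $\beta(t)\ge0$, recovery rate $\gamma>0$, test sensitivity $\eta>0$ and testing rate $\theta(t)\ge0$, the dynamics are
\begin{equation}\label{eq:sir}
\frac{ds}{dt}=-\beta s i,\qquad \frac{di}{dt}=(\beta s-\gamma-\eta\theta)\,i .
\end{equation}
Detected and recovered individuals do not affect these equations, so we omit them. The initial state satisfies $s_0>0$, $0<i_0\le\imax$ and $s_0+i_0\le1$. The problem is
\begin{equation}\label{eq:problem}
\min_{\theta(\cdot)\ge0}\ J(\theta):=\int_0^\infty\theta(t)\,dt
\qquad\text{subject to}\qquad i(t)\le\imax\quad\text{for all }t\ge0 .
\end{equation}
We call a policy \emph{feasible} if it meets the constraint, and we say that \emph{herd immunity} holds once $\beta(t)s(t)\le\gamma$. The \emph{three-phase policy} $\theta^\dagger$ is the following.
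\begin{enumerate}
\item Set $\theta^\dagger=0$ until $i$ reaches $\imax$.
\item Then hold $i$ at $\imax$ by setting $\theta^\dagger=(\beta s-\gamma)/\eta$.
\item From the moment herd immunity holds, set $\theta^\dagger=0$.
\end{enumerate}
If herd immunity comes first, the second phase is empty and $\theta^\dagger\equiv0$. Section~\ref{sec:policy} checks that this policy is well defined and feasible. We begin with a constant transmission rate.

\begin{theorem}\label{thm:const}
If $\beta>0$ is constant, then $\theta^\dagger$ is the unique optimal policy for problem \eqref{eq:problem}. Moreover, if $s_0>\rho:=\gamma/\beta$, then
\[
J(\theta^\dagger)=\frac{\max\{\ipeak-\imax,\,0\}}{\eta\,\imax},
\qquad\text{where}\quad \ipeak:=i_0+s_0-\rho-\rho\ln\frac{s_0}{\rho}.
\]
\end{theorem}

Here $\ipeak$ is the peak of the untested epidemic. Every feasible policy has to lower the prospective peak from $\ipeak$ to at most $\imax$. A unit of testing lowers it by $\eta i\le\eta\imax$, and $\theta^\dagger$ always obtains this maximal return. The proof is in Section~\ref{sec:proof1} of the Supplementary Materials.

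\subsection{Extensions}

Theorem~\ref{thm:gen} in the Supplementary Materials shows that $\theta^\dagger$ remains the unique optimal policy when $\beta(t)$ is any non-increasing function, continuous or not. Its proof yields a stronger property: every feasible $\theta$ satisfies
\begin{equation}\label{eq:anytime}
\int_0^t\theta(\tau)\,d\tau\ \ge\ \int_0^t\theta^\dagger(\tau)\,d\tau\qquad\text{for all }t\ge0 .
\end{equation}
Consequently, for non-increasing $\beta$, the same policy is optimal when costs are discounted, when the horizon is finite, or when tests become cheaper over time (Corollary~\ref{cor:price}).

\section{Discussion}

Both proofs bound the cost of an arbitrary feasible policy from below by the cost of $\theta^\dagger$. They therefore need no existence theorem and no necessary conditions for optimality, and uniqueness is read off from the case of equality.

We close with two remarks. First, the ordering of the infection curves in the second proof does need an argument. Testing now preserves susceptibles, and these raise the growth rate of infections later. The kernel in Eq.~\eqref{eq:volterra} weighs this effect against recovery, and it is non-negative before herd immunity because $\beta$ does not increase. Second, our results concern problem \eqref{eq:problem} only. We make no claim about increasing transmission rates, or about the variant in \cite{source} that also caps detected infections and the testing rate.

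\section{Materials and Methods}

\subsection{Conventions}

A policy is a non-negative, locally integrable function on $[0,\infty)$, and policies that agree almost everywhere (a.e.) are identified. Solutions of Eq.~\eqref{eq:sir} are locally absolutely continuous and satisfy the equations a.e. They are unique and positive. Both $s$ and $s+i$ are non-increasing, so solutions exist for all times and $s\le1$. We take the non-increasing function $\beta$ to be right-continuous. This alters at most countably many of its values, and hence no solution.

\subsection{The three-phase policy}\label{sec:policy}

We write $(s^\dagger,i^\dagger)$ for the trajectory of $\theta^\dagger$. It follows the untested dynamics up to the first time $t_A$ at which $i^\dagger=\imax$ or $\beta s^\dagger\le\gamma$. It then follows
\[
i^\dagger(t)=i^\dagger(t_A),\qquad s^\dagger(t)=s^\dagger(t_A)\exp\Big(-i^\dagger(t_A)\int_{t_A}^t\beta\Big),
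\]
which solves Eq.~\eqref{eq:sir} with $\theta^\dagger=(\beta s^\dagger-\gamma)/\eta$, up to the first time $T\ge t_A$ at which $\beta s^\dagger\le\gamma$. Both times are finite, because $i^\dagger\ge i_0$ and $ds^\dagger/dt\le-\gamma i_0$ for as long as $\beta s^\dagger>\gamma$. After $T$ there is no testing, and $i^\dagger$ cannot grow since $\beta s^\dagger$ is non-increasing. Thus $\theta^\dagger$ is feasible, has finite cost, and satisfies
\begin{equation}\label{eq:facts}
\theta^\dagger=0\ \text{ outside }[t_A,T),\qquad
i^\dagger=\imax\ \text{ on }[t_A,T),\qquad
\beta s^\dagger>\gamma\ \text{ on }[0,T).
\end{equation}

\clearpage
\appendix
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\thesection}{S}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Supplementary Materials}

\subsection{Optimal testing with a constant transmission rate}\label{sec:proof1}

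\begin{proof}[Proof of Theorem~\ref{thm:const}]
Let $V:=i+s-\rho-\rho\ln(s/\rho)$. Then $V(0)=\ipeak$, and $V=i$ when $s=\rho$. By Eq.~\eqref{eq:sir},
\begin{equation}\label{eq:balance}
\frac{dV}{dt}=-\eta\,\theta\, i .
\end{equation}
If $\theta^\dagger\equiv0$, it is the only policy of zero cost, and for $s_0>\rho$ Eq.~\eqref{eq:balance} gives $\ipeak=i^\dagger(T)\le\imax$, as the cost formula requires. So assume $\theta^\dagger\not\equiv0$, which implies $s_0>\rho$.

Let $\theta$ be feasible and of finite cost. Its trajectory reaches $s=\rho$ at some time $t_*$. Otherwise we would have $\beta s>\gamma$ at all times, so $i\ge i_0e^{-\eta J(\theta)}$ and $ds/dt\le-\gamma i_0e^{-\eta J(\theta)}$, contradicting $s>0$. Integrating Eq.~\eqref{eq:balance} and using $i\le\imax$ twice,
\begin{equation}\label{eq:chain}
\eta\,\imax\,J(\theta)\ \ge\ \int_0^{t_*}\eta\,\theta\, i\,dt\ =\ \ipeak-i(t_*)\ \ge\ \ipeak-\imax .
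\end{equation}
For $\theta^\dagger$ we have $t_*=T$, and both inequalities are equalities by Eq.~\eqref{eq:facts}. This proves optimality and the cost formula.

If $\theta$ is also optimal, the first inequality is an equality, so $\theta=0$ a.e.\ after $t_*$ and a.e.\ where $i<\imax$. On $[0,t_*]$ we then have $di/dt>0$ a.e.\ where $i<\imax$, and $di/dt=0$ a.e.\ where $i=\imax$, these being points of maximum. Hence $i$ rises untested to $\imax$ and stays there until $t_*$. That is, $\theta=\theta^\dagger$.
\end{proof}

\subsection{Optimal testing with a non-increasing transmission rate}

The following theorem contains the optimality and uniqueness assertions of Theorem~\ref{thm:const}. Its proof does not use Section~\ref{sec:proof1}.

\begin{theorem}\label{thm:gen}
If $\beta:[0,\infty)\to[0,\infty)$ is non-increasing, then every feasible policy satisfies Eq.~\eqref{eq:anytime}, and $\theta^\dagger$ is the unique optimal policy for problem \eqref{eq:problem}.
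\end{theorem}

Integrating the derivatives of $\ln s$, $s+i$ and $\ln i$ gives, for every policy,
\begin{align}
s(t)&=s_0\exp\Big(-\int_0^t\beta i\Big),\label{eq:a}\\
s(t)+i(t)&=s_0+i_0-\int_0^t(\gamma+\eta\theta)\,i,\label{eq:b}\\
\eta\int_0^t\theta&=\int_0^t(\beta s-\gamma)-\ln\frac{i(t)}{i_0}.\label{eq:c}
\end{align}
We need one auxiliary lemma.

\begin{lemma}\label{lem:dom}
Under every feasible policy, $i\le i^\dagger$ on $[0,T]$.
\end{lemma}

\begin{proof}
Let $g:=i-i^\dagger$. On $[t_A,T)$ we have $g=i-\imax\le0$. For $t<t_A$ the policy $\theta^\dagger$ has not yet tested, so Eq.~\eqref{eq:b} gives $g(t)\le s^\dagger(t)-s(t)-\gamma\int_0^tg$. By Eq.~\eqref{eq:a} and $1-e^{-x}\le x$, we have $s^\dagger(t)-s(t)\le s^\dagger(t)\int_0^t\beta g$. Therefore
\begin{equation}\label{eq:volterra}
g(t)\le\int_0^t\big(\beta(\tau)s^\dagger(t)-\gamma\big)\,g(\tau)\,d\tau\qquad(t<t_A).
\end{equation}
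The factor in parentheses lies in $[0,\beta(0)]$, because $\beta(0)\ge\beta(\tau)s^\dagger(t)\ge\beta(t)s^\dagger(t)>\gamma$. Hence $g^+:=\max\{g,0\}$ satisfies $g^+(t)\le\beta(0)\int_0^tg^+$ on all of $[0,T)$. We conclude by Gr\"onwall's argument: the function $e^{-\beta(0)t}\int_0^tg^+$ is non-negative, non-increasing and zero at $t=0$, so the continuous function $g^+$ vanishes on $[0,T]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $\theta$ be feasible. On $[0,T]$ we have $i\le i^\dagger$ by Lemma~\ref{lem:dom}, and hence $s\ge s^\dagger$ by Eq.~\eqref{eq:a}. Subtracting the two instances of Eq.~\eqref{eq:c} gives, for $t\le T$,
\begin{equation}\label{eq:gap}
\eta\int_0^t(\theta-\theta^\dagger)=\int_0^t\beta\,(s-s^\dagger)+\ln\frac{i^\dagger(t)}{i(t)}\ \ge\ 0 .
\end{equation}
Since $\theta^\dagger=0$ after $T$, Eq.~\eqref{eq:anytime} holds for all $t$, and $\theta^\dagger$ is optimal.

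If $J(\theta)=J(\theta^\dagger)$, then $\theta=0$ a.e.\ after $T$ and Eq.~\eqref{eq:gap} vanishes at $t=T$. As $\beta>0$ on $[0,T)$, this forces $s=s^\dagger$ on $[0,T]$. Then $i=i^\dagger$ there by Eq.~\eqref{eq:a}, and $\theta=\theta^\dagger$ a.e.\ by Eq.~\eqref{eq:c}.
\end{proof}

\subsection{Time-varying price of tests}

\begin{corollary}\label{cor:price}
If $\beta$ and $w:[0,\infty)\to[0,\infty)$ are non-increasing, then $\theta^\dagger$ minimizes $\int_0^\infty w\theta$ among feasible policies.
\end{corollary}

\begin{proof}
By Tonelli's theorem, $\int_0^\infty w\theta=\int_0^\infty\big(\int_{\{w>\lambda\}}\theta\big)\,d\lambda$. Each non-empty set $\{w>\lambda\}$ is an interval starting at $0$, so $\theta^\dagger$ minimizes each inner integral by Eq.~\eqref{eq:anytime}.
\end{proof}

\end{document}
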